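# Gaussian inference for asymmetric bifurcating autoregressive processes with lineage-dependent missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares for a first-order asymmetric bifurcating autoregressive process observed over $n$ generations, when the presence of a cell may depend in an arbitrary and unknown way on the traits of its ancestors. The noise pairs are i.i.d. with a moment of order $p>2$. If the slopes satisfy $|b|^p+|d|^p<1$ and the observed design is well conditioned, the usual Wald tests are asymptotically valid, uniformly over all such mechanisms, as soon as the number of observed cells is much larger than $n^2$. This threshold is sharp: below it, selection alone can make a symmetric Gaussian model appear asymmetric with probability tending to one. For arbitrary real parameters, we give a Gaussian approximation whose error is bounded in terms of $n$ and the largest leverage. The proofs rest on a central limit theorem for martingales whose increments each depend on few independent innovations. It requires no convergence of the increasing process.

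## 1. Introduction

A bifurcating autoregressive (BAR) process describes how a quantitative trait, such as a growth rate, passes from a cell to its two daughters. The model goes back to Cowan and Staudte [8]. In its asymmetric version, cell $k$ has daughters $2k$ and $2k+1$, and

$$X_{2k}=a+bX_k+\varepsilon_{2k},\qquad X_{2k+1}=c+dX_k+\varepsilon_{2k+1}.\tag{1.1}$$

Comparing $(a,b)$ with $(c,d)$ gives a test for the aging of *Escherichia coli* reported in [19].

For complete trees, least squares was analyzed by Guyon [13] and by Bercu, de Saporta and Gégout-Petit [3]. Delmas and Marsalle [9] allowed cells to die according to a Galton–Watson process. Our starting point is the work of de Saporta, Gégout-Petit and Marsalle [10], who use a supercritical two-type Galton–Watson process; see also [11]. In these models the tree is independent of the noise. Yet in [19] aging cells both grow more slowly and die more often. One therefore needs to know whether the tests can be trusted when survival depends on the trait, through a mechanism that is itself unknown.

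The usual proofs start with a law of large numbers for the design matrix. Limit theorems with trait-dependent reproduction exist under ergodicity assumptions [2, 7], and an ergodic theorem for trees of general shape exists when reproduction ignores the trait [21]. Under arbitrary selection, neither the normalized population size nor the empirical law of the traits need converge. Classical martingale theory does not remove this obstacle. It asks that the increasing process stabilize after a deterministic normalization [12, 14, 15], at least in the direction of interest [18]. A studentized limit theorem without stabilization is stated in [17] for adaptive experiments. For general martingales, however, some restriction is unavoidable; see [23] and Remark 3.6.

We show that the genealogy provides a substitute for stabilization: a cell has only $n$ ancestors, however large the population is. For i.i.d. noise pairs with a moment of order $p>2$, we obtain three results.

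- If $|b|^p+|d|^p<1$, Wald tests are asymptotically valid on well-conditioned samples of size much larger than $n^2$, whatever the lineage-dependent mechanism (Theorem 3.1).
- For all real $(a,b,c,d)$, they are asymptotically valid on samples whose largest leverage is $o(n^{-\varkappa})$. Here $\varkappa=2+2/(p-2)$, or $\varkappa=2$ if the noise has an exponential moment (Theorem 3.2).
- The scale $n^2$ is exact, already for Gaussian noise. Normality can fail with $An^2$ cells for any fixed $A$. Below this scale, the probability of a false detection can tend to one (Theorem 3.5).

The main tool is Theorem 4.1, which is not specific to autoregression. Its proof combines Lindeberg's replacement method, used for martingales for instance in [5], with the removal of a dependency neighborhood, as in Stein's method [6]. Here a neighborhood may contain the whole sample, and the normalizing matrix is random and arbitrary. A counting argument on leverages handles both difficulties. The scale $n^2$ has precursors in the estimation of the offspring mean of a critical branching process, with many ancestors [22] or with immigration [20]. Such processes are the building blocks of our counterexamples.

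Section 2 describes the model and Section 3 states the main results. Section 4 presents the martingale theorems, Section 5 collects laws of large numbers, and Sections 6 and 7 contain the proofs. Two matrix estimates are left to the appendix.

## 2. Joint model

### 2.1. Bifurcating autoregressive processes

Let $\mathbb T_n=\{1,\dots,2^{n+1}-1\}$ be the set of cells of generations $0$ to $n$. The strict ancestors of $k$ are $[k/2],[k/4],\dots,1$. The traits follow (1.1), with $\theta=(a,b,c,d)^t\in\mathbb R^4$.

For $k\ge1$, put $\xi_k=(\varepsilon_{2k},\varepsilon_{2k+1})^t$. A further random element $\xi_0$ contains $X_1$ and all auxiliary randomness. We write $\mathcal F_k=\sigma(\xi_0,\dots,\xi_k)$, and all events belong to $\sigma(\xi_k,k\ge0)$.

**(HN)** The vectors $\xi_k$, $k\geq1$, are i.i.d., centered and independent of $\xi_0$. They satisfy $\mathbb E|\xi_1|^p<\infty$ for some $p>2$, and have covariance

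$$\Lambda=\begin{pmatrix}\sigma^2&\rho\\ \rho&\sigma^2\end{pmatrix},\qquad |\rho|<\sigma^2.$$

This requires fewer moments than [10], but more independence. The law of the noise and that of $X_1$ are fixed throughout. We set $\lambda_\pm=\sigma^2\pm|\rho|$.

### 2.2. Observation process

Let $\delta_k=1$ if cell $k$ is observed and $\delta_k=0$ otherwise. Put $\mathbb T_n^*=\{k\in\mathbb T_n:\delta_k=1\}$.

**(HO)** One has $\delta_1=1$ and $\delta_{2k},\delta_{2k+1}\le\delta_k$. The pair $(\delta_{2k},\delta_{2k+1})$ is measurable with respect to

$$\mathcal A_k=\sigma(\xi_0,\ \xi_j,\ j\in A_k).$$

Here $A_k\subset\{1,\dots,k-1\}$ is a deterministic set containing the strict ancestors of $k$. For some constant $c_0\ge1$, one has $|A_k|\le c_0n$ whenever $k\in\mathbb T_{n-1}$.

In the main case, $A_k$ is exactly the set of strict ancestors and $c_0=1$. The fate of the daughters of $k$ may then depend on $X_k$, on the traits of its ancestors and of their sisters, on its type and generation, and on a random environment. No regularity is required of this dependence. Every tree independent of the noise is also covered.

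The assumption does not allow the presence of a cell to depend on its own unobserved noise, on its descendants, or on the noise of the whole population.

## 3. Least-squares estimation

### 3.1. Definition of the estimators

Let $\Phi_k$ be the $4\times2$ matrix with columns $\delta_{2k}(1,X_k,0,0)^t$ and $\delta_{2k+1}(0,0,1,X_k)^t$. Set

$$\Sigma_{n-1}=\sum_{k\in\mathbb T_{n-1}}\Phi_k\Phi_k^t=\operatorname{diag}(S^0_{n-1},S^1_{n-1}),\qquad \Gamma_{n-1}=\sum_{k\in\mathbb T_{n-1}}\Phi_k\Lambda\Phi_k^t.$$

The estimator of [10] is

$$\widehat\theta_n=\Sigma_{n-1}^{-1}\sum_{k\in\mathbb T_{n-1}}\Phi_k(X_{2k},X_{2k+1})^t.$$

Let $\widehat\varepsilon_k$, $k\in\mathbb T_n^*\setminus\{1\}$, be the residuals, all computed with $\widehat\theta_n$. Define $\widehat\sigma_n^2=|\mathbb T_n^*|^{-1}\sum\widehat\varepsilon_k^2$. Let $\widehat\rho_n$ be the average of $\widehat\varepsilon_{2k}\widehat\varepsilon_{2k+1}$ over the observed pairs of sisters, or $0$ if there is none.

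For a fixed $q\times4$ matrix $K$ of rank $q$, consider

$$T_n=\big(K\Sigma_{n-1}^{-1}\Gamma_{n-1}\Sigma_{n-1}^{-1}K^t\big)^{-1/2}K(\widehat\theta_n-\theta).$$

Replacing $(\sigma^2,\rho)$ by $(\widehat\sigma_n^2,\widehat\rho_n)$ gives $\widehat T_n$. A statistic is set to $0$ if a matrix to be inverted is not positive definite. Under $K\theta=0$, the Wald statistic is $|\widehat T_n|^2$. This includes the tests of $a=c$, of $b=d$ and of $(a,b)=(c,d)$.

The largest leverage of the regression is the observable quantity

$$L_n=\max_{k\in\mathbb T_{n-1},\ i\in\{0,1\}}\delta_{2k+i}\,(1,X_k)(S^i_{n-1})^{-1}(1,X_k)^t,$$

with $L_n=\infty$ if $\Sigma_{n-1}$ is singular. The leverages add up to $4$, so $|\mathbb T_n^*|\ge4/L_n$.

### 3.2. Main results

Let $\gamma_q$ be the standard Gaussian measure on $\mathbb R^q$. The horizon $n$ is always deterministic; it is not the height of the observed tree. Our first result is stated in terms of the sample size.

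**Theorem 3.1.** *Assume (HN), (HO) and $|b|^p+|d|^p<1$. Let $\eta>0$ and $N_n/n^2\to\infty$. For every closed set $B\subset\mathbb R^q$,*

$$\mathbb P\big(\widehat T_n\in B,\ |\mathbb T_n^*|\ge N_n,\ \lambda_{\min}(\Sigma_{n-1})\ge\eta|\mathbb T_n^*|\big)\le\gamma_q(B)\,\mathbb P(|\mathbb T_n^*|\ge n)+o(1),$$

*uniformly over all observation processes with a given $c_0$.*

The second result puts no restriction on $\theta$. If $\mathbb Ee^{t|\xi_1|}<\infty$ for some $t>0$, set $\varkappa=2$ and $e_n(\ell)=n\sqrt\ell$. Otherwise, set $\varkappa=2+2/(p-2)$ and $e_n(\ell)=(n^\varkappa\ell)^{1/2-1/p}$.

**Theorem 3.2.** *Assume (HN) and (HO).*

*(i) There are constants $C,c_1$, depending only on the law of the noise, $p$ and $c_0$, such that*

$$\mathbb P(T_n\in B,\ L_n\le\ell)\le\gamma_q(B)\,\mathbb P(L_n\le c_1\ell)+Ce_n(\ell)^{1/4}$$

*for all $\theta\in\mathbb R^4$, $n\geq1$, $\ell>0$, and all Borel sets $B$ which are convex or have a convex complement.*

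*(ii) If $n^\varkappa\ell_n\to0$, then for every closed set $B$,*

$$\mathbb P(\widehat T_n\in B,\ L_n\le\ell_n)\le\gamma_q(B)\,\mathbb P(|\mathbb T_n^*|\ge n)+o(1),$$

*uniformly over $\theta\in\mathbb R^4$ and over all observation processes with a given $c_0$.*

For a fixed observation process, these inequalities yield exact limit laws. Define

$$\Omega_1=\Big\{\frac{|\mathbb T_n^*|}{n^2}\to\infty,\ \ \liminf_n\frac{\lambda_{\min}(\Sigma_{n-1})}{|\mathbb T_n^*|}>0\Big\},\qquad\Omega_2=\{n^\varkappa L_n\to0\}.$$

**Corollary 3.3.** *Assume (HN) and (HO), and let $E$ be an event of positive probability. Suppose that $E\subset\Omega_2$, or that $E\subset\Omega_1$ and $|b|^p+|d|^p<1$. Then*

$$\widehat T_n\xrightarrow{\ \mathcal L\ }\mathcal N(0,I_q)\quad\text{under }\mathbb P(\,\cdot\mid E).$$

For continuous noise, the conditions on the design can be replaced by counts of cells. Let $N_n^i=\sum_{k\in\mathbb T_{n-1}}\delta_{2k+i}$ and

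$$\mathcal B=\big\{|\mathbb T_n^*|\to\infty,\ \ \liminf_n\min(N_n^0,N_n^1)/|\mathbb T_n^*|>0\big\}.$$

**Proposition 3.4.** *Assume (HN), (HO), and that $\varepsilon_2,\varepsilon_3$ have no atoms. Put $\beta=\max(1,|b|,|d|)$. Up to null sets:*

*(i) if $|b|^p+|d|^p<1$, then $\mathcal B\cap\{|\mathbb T_n^*|/n^2\to\infty\}\subset\Omega_1$;*

*(ii) $\mathcal B\cap\{n^{\varkappa+2}\beta^{2n}=o(|\mathbb T_n^*|^{1-2/p})\}\subset\Omega_2$.*

In the Galton–Watson model of [10], the event $\mathcal B$ holds and growth is exponential on the non-extinction set. For atomless noise, part (ii) thus gives normality whenever $|b|,|d|\le1$, unit roots included.

Our last result shows that $n^2$ cannot be improved. It applies in particular to Gaussian noise.

**Theorem 3.5.** *Assume (HN), that $(\varepsilon_2,\varepsilon_3)$ is exchangeable, and that $\mathbb P(\varepsilon_2=\varepsilon_3)=0$. Take $\theta=0$, $X_1=0$ and $K=(1,0,-1,0)$. Put $\mathfrak m=\mathbb E(\varepsilon_2-\varepsilon_3)^+/\sqrt{2(\sigma^2-\rho)}$.*

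*(i) If $N_n=o(n^2)$, there are observation processes, one for each $n$, such that $\mathbb P(|\mathbb T_n^*|\ge N_n)\to1$ and $\widehat T_n\to-\infty$ in probability.*

*(ii) For every integer $A\ge1$, there is a single observation process such that $\liminf|\mathbb T_n^*|/n^2\ge A$, the sequence $(\widehat T_n)$ is tight, and each of its limit laws has mean at most $-\mathfrak m/(17\sqrt A)$.*

*All these processes satisfy (HO) with $c_0=1$, and $\Sigma_{n-1}/|\mathbb T_n^*|\to\frac12\operatorname{diag}(1,\sigma^2,1,\sigma^2)$ in probability.*

In this setting, consider the worst-case probability of obtaining a well-conditioned sample of at least $N_n$ cells and wrongly rejecting $a=c$. It is asymptotically at most the nominal level if $N_n\gg n^2$, and it tends to one if $N_n\ll n^2$. For bounded noise, $L_n$ is of order $1/|\mathbb T_n^*|$ in these examples, so the exponent $\varkappa=2$ is optimal too. We do not claim optimality for the exponent $2+2/(p-2)$ or for the power $1/4$.

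**Remark 3.6.** The bound on $|A_k|$ cannot be dropped. In the setting of Theorem 3.5, observe all of $\mathbb T_{n-1}$, and observe generation $n$ if and only if $T_{n-1}\le0$. Then $T_n$ converges in law to

$$Z_1\mathbf 1_{\{Z_1>0\}}+2^{-1/2}(Z_1+Z_2)\mathbf 1_{\{Z_1\le0\}},$$

with $Z_1,Z_2$ independent standard Gaussian variables. This limit is not centered, although the sample is exponentially large. It is the two-batch phenomenon of [23].

## 4. Martingale approach

### 4.1. Martingale property

We isolate the structure used in the proofs. Let $\xi_0,\dots,\xi_m$ be any independent random elements, and let $h\ge1$. Let $A_k\subset\{1,\dots,k-1\}$ be deterministic sets with $|A_k|\le h$, and define $\mathcal A_k$ as in (HO). Conditional expectations given $\mathcal A_k$ are understood as integrals in $\xi_k$.

An *$h$-sparse array* is a family $D_1,\dots,D_m$ of vectors in $\mathbb R^r$ such that $D_k$ is $\mathcal A_k\vee\sigma(\xi_k)$-measurable, $\mathbb E[D_k|\mathcal A_k]=0$, and $C_k=\mathbb E[D_kD_k^t|\mathcal A_k]$ is finite. We put

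$$M=\sum_kD_k,\qquad V=\sum_kC_k.$$

There is no bound on the number of increments that a given $\xi_k$ may influence.

Under (HN) and (HO), the vectors $D_k=\Phi_k\xi_k$, $k\in\mathbb T_{n-1}$, form a $c_0n$-sparse array. Writing $\mathbf M_n$ for their sum, we have

$$V=\Gamma_{n-1},\qquad\widehat\theta_n-\theta=\Sigma_{n-1}^{-1}\mathbf M_n,\qquad\lambda_-\Sigma_{n-1}\le\Gamma_{n-1}\le\lambda_+\Sigma_{n-1}.\tag{4.1}$$

### 4.2. Asymptotic results

For $x$ in the range of $V$, write $|x|_V^2=x^tV^+x$, where $V^+$ is the pseudo-inverse. The leverage of the array is $L=\max_k\operatorname{tr}(V^{-1}C_k)$, with $L=\infty$ if $V$ is singular. We use the cutoff $\chi(t)=\min(1,(2-t)^+)$, and any product with a vanishing cutoff is zero. The letter $Z$ denotes a standard Gaussian vector independent of everything else.

Fix a convex cone $\mathcal C$ of nonnegative definite matrices containing all the $C_k$. Let $F(x,V)$ be a measurable function, defined for invertible $V\in\mathcal C$ and of class $C^3$ in $x$. Write $\|\nabla^jF\|_V$ for the norm of its $j$-th derivative in $x$, as a multilinear form for $|\cdot|_V$. We call $F$ *admissible* if

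$$\|\nabla^jF(x,V)\|_V\le1\quad(j=1,2,3),\qquad\|\nabla F(x,V)-\nabla F(x,V')\|_V\le\mu\tag{4.2}$$

for all $x$ and all invertible $V,V'\in\mathcal C$ with $(1-\mu)V\le V'\le V$ and $0\le\mu\le1/2$.

**Theorem 4.1.** *Consider an $h$-sparse array of the form $D_k=W_k\zeta_k$. Suppose that the matrix $W_k$ is $\mathcal A_k$-measurable, and that $\zeta_k$ is $\mathcal A_k\vee\sigma(\xi_k)$-measurable with conditional mean $0$ and conditional covariance $I$. For admissible $F$ and $0<\ell\le1/h$, put*

$$\mathcal E=\Big|\mathbb E\Big[\chi(L/\ell)\big(F(M,V)-F(V^{1/2}Z,V)\big)\Big]\Big|.$$

*(i) If $p>2$ and $\mathbb E[|\zeta_k|^p|\mathcal A_k]\le\kappa$ for all $k$, then $\mathcal E\le C_{r,p,\kappa}\,h^{1-1/p}\ell^{1/2-1/p}$.*

*(ii) If $\mathbb E[|\zeta_k|^3|\mathcal A_k]\le\kappa$ for all $k$, then*

$$\mathcal E\le C_r\sqrt\ell\,\Big(\kappa+h+\mathbb E\max_j\sum_{k\in A_j}|\zeta_k|\Big).$$

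Nothing is assumed on the law of $V$, on its order of magnitude or on its condition number. When $V$ is comparable with the number of active increments, the threshold $h^2$ is reached with any moment above two.

**Theorem 4.2.** *For each $n$, consider an $h_n$-sparse array in $\mathbb R^r$, together with $\mathcal A_k$-measurable indicators $\iota_k$ such that $D_k=0$ when $\iota_k=0$. Put $N=\sum\iota_k$. Fix $p>2$, $H\ge1$ and $t_n\to\infty$, and set*

$$E_n=\Big\{N\ge t_nh_n^2,\ \ \sum_k\mathbb E[|D_k|^p|\mathcal A_k]\le HN,\ \ \lambda_{\min}(V)\ge N/H\Big\}.$$

*Let $f(y,U)\in[0,1]$ be jointly continuous in $y\in\mathbb R^r$ and in the positive definite matrix $U$. If $\mathbb Ef(U^{1/2}Z,U)\le\alpha$ for all $U$, then*

$$\mathbb E\big[\mathbf 1_{E_n}f(M/\sqrt N,V/N)\big]\le\alpha\,\mathbb P(N\ge h_n^2)+o(1).$$

**Remark 4.3.** A bifurcating Markov chain on a standard Borel space, with trait-dependent death and possibly time-dependent kernels, can be generated from one independent uniform variable per cell. Its square integrable, conditionally centered mother–daughters functionals over $n$ generations then form an $n$-sparse array. Theorem 4.2 applies to them, and in particular to likelihood scores, without any ergodicity assumption.

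## 5. Laws of large numbers

Only averages of the noise are needed. We also use the following consequence of stopping and Chebyshev's inequality: for martingale differences $Y_k$,

$$\mathbb P\Big(\Big|\sum_kY_k\Big|\ge t,\ \ \sum_k\mathbb E[|Y_k|^2|\mathcal F_{k-1}]\le v\Big)\le\frac v{t^2}.\tag{5.1}$$

Assumptions (HN) and (HO) are in force in this section.

**Lemma 5.1.** *Let $\iota_k$ be $\mathcal F_{k-1}$-measurable indicators, and let $g(\xi_1)$ be integrable. As $N\to\infty$,*

$$\sup_m\frac{\big|\sum_{k\le m}\iota_k\big(g(\xi_k)-\mathbb Eg(\xi_1)\big)\big|}{\max\big(N,\sum_{k\le m}\iota_k\big)}\longrightarrow0$$

*almost surely, and in probability uniformly over $(\iota_k)$.*

**Proof:** By Doob's optional skipping theorem, the selected $\xi_k$ form an initial segment of an i.i.d. sequence with the law of $\xi_1$. If $s_j$ are the centered partial sums of $g$ along that sequence, the strong law gives $\sup_j|s_j|/\max(N,j)\to0$. The law of this last supremum does not depend on $(\iota_k)$. $\square$

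**Lemma 5.2.** *If $|b|^p+|d|^p<1$, there is a constant $C$ such that $\sum_{k\in\mathbb T_n^*}|X_k|^p\le C|\mathbb T_n^*|$ eventually, almost surely on $\{|\mathbb T_n^*|\to\infty\}$. Moreover, the probability that this inequality fails while $|\mathbb T_n^*|\ge N$ tends to $0$ as $N\to\infty$, uniformly in $n$ and in the observation process.*

**Proof:** Let $\|\cdot\|$ be the $\ell^p$ norm on $\mathbb T_n^*$, and put $\varepsilon_1=0$. The mother of an observed cell is observed. Hence Minkowski's inequality gives

$$\|X\|\le|X_1|+(|b|^p+|d|^p)^{1/p}\|X\|+(|a|+|c|)|\mathbb T_n^*|^{1/p}+\|\varepsilon\|.$$

It remains to apply Lemma 5.1 to $\sum\delta_{2k+i}|\varepsilon_{2k+i}|^p$ for $i=0,1$. $\square$

**Lemma 5.3.** *Let $\theta$ and the observation process vary with $n$. Suppose that, on events $E_n$, one has $L_n\to0$ in probability and $\Xi_n=\mathbf M_n^t\Sigma_{n-1}^{-1}\mathbf M_n$ is bounded in probability. Then $\widehat T_n-T_n\to0$ in probability on $E_n$.*

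**Proof:** We work on $E_n$, where $|\mathbb T_n^*|\ge4/L_n\to\infty$. Least squares gives $\sum(\widehat\varepsilon_k-\varepsilon_k)^2=\Xi_n$ and $\sum\widehat\varepsilon_k^2=\sum\varepsilon_k^2-\Xi_n$. Thus $\widehat\sigma_n^2\to\sigma^2$ by Lemma 5.1.

Let $N^{01}$ be the number of observed pairs. By the Cauchy–Schwarz inequality, $\widehat\rho_n$ differs from the average of $\varepsilon_{2k}\varepsilon_{2k+1}$ over these pairs by at most

$$\frac1{N^{01}}\Big(\Xi_n+\Big(\Xi_n\sum_{\text{pairs}}|\xi_k|^2\Big)^{1/2}\Big).$$

By Lemma 5.1, $\widehat\rho_n$ is bounded in probability, and it tends to $\rho$ on $\{N^{01}\ge L_n^{-1/2}\}$.

Put $S^{01}=\sum_{\text{pairs}}(1,X_k)^t(1,X_k)$. The norm of $(S^0)^{-1/2}S^{01}(S^1)^{-1/2}$ is at most $\min(1,N^{01}L_n)$. The plug-in matrix $\widehat\Gamma$ therefore satisfies

$$\|\Sigma^{-1/2}(\widehat\Gamma-\Gamma)\Sigma^{-1/2}\|\le|\widehat\sigma_n^2-\sigma^2|+|\widehat\rho_n-\rho|\min(1,N^{01}L_n)=o_{\mathbb P}(1).$$

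By (4.1) and Lemma A.1, $\widehat T_n=(I+o_{\mathbb P}(1))T_n$. Finally, $|T_n|^2\le\Xi_n/\lambda_-$. $\square$

## 6. Asymptotic behavior of sparse arrays

### 6.1. Proof of Theorem 4.1

We replace the increments by Gaussian vectors, from the last one to the first, while leaving all the matrices $C_j$ unchanged. At step $k$, the difficulty is that later matrices depend on $\xi_k$. We remove them and pay for their total leverage. Each matrix is removed at most $h$ times.

**First step: counting leverages.** Put $w_j=\operatorname{tr}(V^+C_j)$. Then $\sum_jw_j\le r$ and $C_j\le w_jV$. For each $k$, define

$$R_k=\sum_{j:\,k\in A_j}C_j,\qquad V_k=V-R_k,\qquad\mu_k=\sum_{j:\,k\in A_j}w_j.$$

Thus $R_k\le\mu_kV$, $\operatorname{tr}(V^+R_k)=\mu_k$ and $C_k\le V_k$.

Let $j^*$ be the first index maximizing $w_j$, and set $\nu_k=\min(1,\mu_k+\mathbf 1_{\{k\in A_{j^*}\}})$. Exchanging sums shows that, for all nonnegative numbers $x_k$,

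$$\sum_k\nu_kx_k\le(r+1)\max_j\sum_{k\in A_j}x_k.\tag{6.1}$$

Next, put $\bar w_k=\min(2\ell,\operatorname{tr}(V_k^+C_k))$. If $\mu_k\le1/2$, then $V_k\ge V/2$ and $\bar w_k\le2w_k$. Since $\sum\mu_k\le rh$, at most $2rh$ indices have $\mu_k>1/2$. Hence

$$\sum_k\bar w_k\le2r+4rh\ell\le6r.\tag{6.2}$$

Finally, let $L^{(k)}=\max_{j:\,k\notin A_j}\operatorname{tr}(V_k^{-1}C_j)$, with $L^{(k)}=\infty$ if $V_k$ is singular. We abbreviate $\chi=\chi(L/\ell)$ and $\chi_k=\chi(L^{(k)}/\ell)$. As $V_k\le V$,

$$\chi>0\ \Rightarrow\ w_k\le\bar w_k,\qquad\chi_k>0\ \Rightarrow\ \operatorname{tr}(V_k^{-1}C_k)=\bar w_k.\tag{6.3}$$

**Second step: replacement.** Write $M_k=\sum_{j\le k}D_j$ and $Q_k=\sum_{j>k}C_j$, and let $\mathbb E_Z$ denote integration in $Z$ alone. Define the random functions

$$G_k(x)=\chi\,\mathbb E_ZF(x+Q_k^{1/2}Z,V),\qquad G_k'(x)=\chi_k\,\mathbb E_ZF\big(x+(Q_k-R_k)^{1/2}Z,V_k\big).$$

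For a function $g$, set

$$\Delta_kg=g(M_{k-1}+D_k)-\mathbb E_Zg(M_{k-1}+C_k^{1/2}Z).$$

Then $\Delta_kG_k=G_k(M_k)-G_{k-1}(M_{k-1})$, so that $\mathcal E=|\sum_k\mathbb E\Delta_kG_k|$. By (4.2) and (6.3),

$$\max\big(|\Delta_kG_k|,|\Delta_kG_k'|\big)\le\sqrt{\bar w_k}\,(1+|\zeta_k|).\tag{6.4}$$

In particular, all these variables are integrable.

The function $G_k'$ and the variables $M_{k-1},W_k,\bar w_k$ are measurable with respect to $\mathcal G_k=\sigma(\xi_j,\ j\ne k)$. Moreover, $\zeta_k$ has the same conditional law given $\mathcal G_k$ as given $\mathcal A_k$.

Expand $G_k'$ to second order at $M_{k-1}$. The terms of order at most two cancel in $\mathbb E[\Delta_kG_k'|\mathcal G_k]$. For any $s\in(2,3]$, the remainder at a displacement $y$ is at most $\chi_k\min(|y|_{V_k}^2,|y|_{V_k}^3)\le\chi_k|y|_{V_k}^s$. Take $s=\min(p,3)$ in case (i) and $s=3$ in case (ii). By (6.2) and (6.3),

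$$\sum_k|\mathbb E\Delta_kG_k'|\le C(1+\kappa)\,\mathbb E\sum_k\bar w_k^{s/2}\le C_r(1+\kappa)\,\ell^{s/2-1}.\tag{6.5}$$

**Third step: cost of the removal.** We claim that

$$|\Delta_kG_k-\Delta_kG_k'|\le6\nu_k\sqrt{\bar w_k}\,(1+|\zeta_k|).\tag{6.6}$$

If $\nu_k>1/2$, this follows from (6.4). If $V$ is singular, both functions vanish.

In the remaining case, $k\notin A_{j^*}$ and $\mu_k=\nu_k\le1/2$. Hence

$$(1-\mu_k)V\le V_k\le V,\qquad L\le L^{(k)}\le(1+2\mu_k)L.$$

If $\chi=0$, then $\chi_k=0$ and there is nothing to prove. Otherwise $L<2\ell$, and so $0\le\chi-\chi_k\le4\mu_k$.

We pass from $\nabla G_k$ to $\nabla G_k'$ by three changes, measured in $\|\cdot\|_V$:

1. Replacing $\chi$ by $\chi_k$ costs at most $4\mu_k$.
2. Removing the centered Gaussian component of covariance $R_k$ costs at most $\frac12\operatorname{tr}(V^{-1}R_k)=\mu_k/2$, by the bound on $\nabla^3F$.
3. Replacing $V$ by $V_k$ in the second argument of $F$ costs at most $\mu_k$.

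Thus $G_k-G_k'$ is $6\mu_k$-Lipschitz for $|\cdot|_V$. Together with (6.3), this proves (6.6).

**Conclusion.** Part (ii) follows from (6.5), (6.6), (6.1) and $\bar w_k\le2\ell$. For part (i), Hölder's inequality and (6.1) give

$$\mathbb E\sum_k\nu_k\sqrt{\bar w_k}(1+|\zeta_k|)\le\big((r+1)h\big)^{1-1/p}\Big(\mathbb E\sum_k\bar w_k^{p/2}(1+|\zeta_k|)^p\Big)^{1/p}.$$

Conditioning each term on $\mathcal G_k$ and using (6.2), we bound the right-hand side by $Ch^{1-1/p}\ell^{1/2-1/p}$. This also dominates (6.5), because $s/2-1\ge1/2-1/p$. $\square$

### 6.2. Proof of Theorem 4.2

We truncate the increments at a level adapted to the dyadic scale of $N$. The errors will be summable over scales. Write $h=h_n$ and fix $\epsilon>0$.

On $E_n$, Hölder's inequality gives $\operatorname{tr}V\le HN$. So $V/N$ lies in a fixed compact set $\mathcal K$ of positive definite matrices. Choose a smooth function $\psi$ with values in $[0,1]$, compactly supported in the positive definite cone and equal to $1$ on $\mathcal K$. By truncation and mollification, choose a smooth compactly supported $\varphi(y,U)$ such that

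$$0\le\varphi\le\psi(1-f),\qquad\mathbb E\varphi(U^{1/2}Z,U)\ge(1-\alpha)\psi(U)-\epsilon.$$

The function $G=\psi-\varphi$ is nonnegative and Lipschitz. It dominates $f$ on $\mathbb R^r\times\mathcal K$ and satisfies $\mathbb EG(U^{1/2}Z,U)\le\alpha+\epsilon$.

Let $s$ range over the powers of two with $s\ge t_nh^2/2$, and put $u=(s/h^2)^{1/16}$. With $\omega(t)=(1-|\log_2t|)^+$, one has $\sum_s\omega(N/s)=1$ on $E_n$. Enlarge each $\xi_k$ by independent uniform signs $(e_k,e_k')\in\{\pm1\}^r\times\{\pm1\}$, and set

$$D_k^s=D_k\mathbf 1_{\{|D_k|\le u\}}-\mathbb E[D_k\mathbf 1_{\{|D_k|\le u\}}|\mathcal A_k]+u^{-1}\iota_ke_k.$$

Let $M^s$ and $V^s$ be the corresponding sum and increasing process.

The vectors $(D_k^s,\iota_ke_k')$ form an $h$-sparse array in $\mathbb R^{r+1}$, with increasing process $\operatorname{diag}(V^s,N)$. Their norms are at most $Cu\iota_k$, and their conditional covariances are at least $u^{-2}\iota_kI$. Taking for $W_k$ the square root of the covariance, we can write them as $W_k\zeta_k$ with $|\zeta_k|\le Cu^2$. Here $\zeta_k=(e_k,e_k')$ when $\iota_k=0$. The leverage of this array is at most $C'u^4/N$.

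On the cone of block diagonal matrices, consider

$$F\big((x,x'),\operatorname{diag}(U,t)\big)=\omega(t/s)\,G(x/\sqrt t,U/t).$$

Its derivatives in $x$ vanish unless $(x/\sqrt t,U/t)$ lies in the support of $\varphi$, where $|\cdot|_U$ is comparable with $|\cdot|/\sqrt t$. Also, $\omega$ is Lipschitz in $\log t$. Therefore $F$ is admissible after division by a constant independent of $n$ and $s$.

Apply Theorem 4.1(ii) with $\ell=2C'u^4/s$. For large $n$, one has $\ell h\le1$ for all $s$. The cutoff equals $1$ wherever $\omega(N/s)>0$, and the error is at most $Cu^4h/\sqrt s=C(h^2/s)^{1/4}$. Summing over $s$ yields

$$\mathbb E\sum_s\omega(N/s)\,G(M^s/\sqrt N,V^s/N)\le(\alpha+\epsilon)\,\mathbb P(N\ge h^2)+Ct_n^{-1/4}.\tag{6.7}$$

It remains to undo the truncation. On $E_n\cap\{N\le2s\}$,

$$\sum_k\mathbb E[|D_k-D_k^s|^2|\mathcal A_k]\le v_s:=2s(Hu^{2-p}+ru^{-2}).$$

The geometric sum $\sum_sv_s/s$ tends to $0$ with $n$. By (5.1) and a union bound, on $E_n$ the maximum of $|M-M^s|/\sqrt N$ over the $s$ with $\omega(N/s)>0$ tends to $0$ in probability. For the same $s$, the Cauchy–Schwarz inequality gives

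$$\|V-V^s\|\le v_s+2(v_s\operatorname{tr}V)^{1/2}=o(N).$$

Since $G$ is bounded, Lipschitz and nonnegative, the left-hand side of (6.7) is at least $\mathbb E[\mathbf 1_{E_n}f(M/\sqrt N,V/N)]-o(1)$. Let $\epsilon\to0$. $\square$

## 7. Proof of the main results

For a $4\times4$ matrix $V$, let $\Sigma(V)$ be $\sigma^{-2}$ times its block diagonal part, with blocks of size two. For positive definite $V$, put

$$\Theta(V)=\big(K\Sigma(V)^{-1}V\Sigma(V)^{-1}K^t\big)^{-1/2}K\Sigma(V)^{-1}.$$

Then $\Theta(V)V\Theta(V)^t=I_q$, $\Theta(tV)=t^{-1/2}\Theta(V)$, and $T_n=\Theta(\Gamma_{n-1})\mathbf M_n$. We write $B^\tau$ for the closed $\tau$-neighborhood of a set $B$.

### 7.1. Uniform Gaussian approximation

**Proof of Theorem 3.1:** It suffices to consider an arbitrary sequence of observation processes. Apply Theorem 4.2 to $D_k=\Phi_k\xi_k$, with $\iota_k=\max(\delta_{2k},\delta_{2k+1})$ and $h_n=c_0n$. One has

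$$(|\mathbb T_n^*|-1)/2\le N\le|\mathbb T_n^*|,\qquad\mathbb E[|D_k|^p|\mathcal A_k]\le C\iota_k(1+|X_k|^p).$$

By Lemma 5.2 and (4.1), the two conditions on the sample imply $E_n$ for suitable $H$ and $t_n$, except on an event of probability $o(1)$.

Take $f(y,U)=f_0(\Theta(U)y)$, where $f_0$ is continuous and $\mathbf 1_B\le f_0\le\mathbf 1_{B^\tau}$. Letting $\tau\to0$ gives the asserted inequality for $T_n$.

Applied with $K=I_4$ and to complements of large balls, this inequality shows that $\Xi_n$ is bounded in probability on the event considered. There, Lemma 5.2 also gives $L_n=O_{\mathbb P}(|\mathbb T_n^*|^{2/p-1})$. Lemma 5.3 and the inequality for the sets $B^\tau$ then give the result for $\widehat T_n$. $\square$

**Proof of Theorem 3.2:** We use Theorem 4.1 with $W_k=\Phi_k\Lambda^{1/2}$, $\zeta_k=\Lambda^{-1/2}\xi_k$ and

$$\mathcal C=\{V\ge0:\ \lambda_-\Sigma(V)\le V\le\lambda_+\Sigma(V)\}.\tag{7.1}$$

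With $\lambda=\lambda_+/\lambda_-$, the leverage of the array satisfies $L_n/\lambda\le L\le2\lambda L_n$. We take the cutoff $\chi=\chi(L/(2\lambda\ell))$ and $c_1=4\lambda^2$, so that

$$\mathbf 1_{\{L_n\le\ell\}}\le\chi\le\mathbf 1_{\{L_n\le c_1\ell\}}.$$

We may assume that $e_n(\ell)$ is small, and hence that $2\lambda\ell c_0n\le1$. When the noise has an exponential moment, Jensen's inequality gives, for small $t>0$,

$$\mathbb E\max_{j\in\mathbb T_{n-1}}\sum_{k\in A_j}|\zeta_k|\le t^{-1}\log\big(2^n(\mathbb Ee^{t|\zeta_1|})^{c_0n}\big)\le Cn.$$

In both moment regimes, the error in Theorem 4.1 is thus at most $Ce_n(\ell)$.

Let $B$ be a Borel set and $0<\tau\le1$. Choose a smooth $f$ with $\mathbf 1_B\le f\le\mathbf 1_{B^\tau}$. Choose a smooth $g:\mathbb R^4\to[0,1]$, equal to $1$ for $|y|\le1/(2\tau)$ and to $0$ for $|y|\ge1/\tau$. Their derivatives of order $j\le3$ can be bounded by $C\tau^{-j}$. Set

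$$F(x,V)=1-\big(1-f(\Theta(V)x)\big)\,g(V^{-1/2}x).$$

Then $F(x,V)\ge\mathbf 1_B(\Theta(V)x)$ and $\mathbb EF(V^{1/2}Z,V)\le\gamma_q(B^\tau)+C\tau$.

We check that $\tau^3F/C$ is admissible. The first condition in (4.2) is clear. For the second, use the variable $y=V^{-1/2}x$. By Lemmas A.1 and A.2, replacing $V$ by $V'$ changes the two linear maps applied to $y$ by $O(\mu)$. Both gradients vanish for $|y|\ge1/\tau$, because $|x|_{V'}\ge|x|_V$. Elsewhere they differ by at most $C\mu(\tau^{-1}+\tau^{-2}|y|)\le C\mu\tau^{-3}$.

Theorem 4.1 now gives

$$\mathbb P(T_n\in B,\ L_n\le\ell)\le\gamma_q(B^\tau)\,\mathbb P(L_n\le c_1\ell)+C\tau+C\tau^{-3}e_n(\ell).\tag{7.2}$$

The $\tau$-neighborhood of the boundary of a convex set has Gaussian measure at most $C_q\tau$ [4, Section 3]. Taking $\tau=e_n(\ell)^{1/4}$ proves (i).

For (ii), note that $L_n\le c_1\ell_n$ implies $|\mathbb T_n^*|\ge n$ for large $n$. Letting $n\to\infty$ and then $\tau\to0$ in (7.2) gives the claim for $T_n$. We pass to $\widehat T_n$ by Lemma 5.3, as in the previous proof. $\square$

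### 7.2. Asymptotic normality

**Proof of Corollary 3.3:** Fix $j$ and an event $E'\in\mathcal F_j$. For all $k>j$, multiply $(\delta_{2k},\delta_{2k+1})$ by $\mathbf 1_{E'}$. The new observation process satisfies (HO) with constant $c_0+j$. It agrees with the original one on $E'$, and has at most $2j+1$ cells outside $E'$.

If $E\subset\Omega_2$, choose deterministic $\ell_n=o(n^{-\varkappa})$ such that $\mathbb P(E,\,L_n>\ell_n)\to0$, and apply Theorem 3.2(ii) to the new process. In the other case, choose $N_n\gg n^2$ such that $\mathbb P(E,\,|\mathbb T_n^*|<N_n)\to0$, apply Theorem 3.1, and let $\eta\to0$. Either way, for closed $B$,

$$\limsup_n\mathbb P(E\cap E',\ \widehat T_n\in B)\le\gamma_q(B)\,\mathbb P(E').$$

We can choose $j$ and $E'$ so that $\mathbb P(E\triangle E')$ is arbitrarily small. The portmanteau theorem completes the proof. $\square$

**Proof of Proposition 3.4:** We work on the event under consideration, and put $X_n^*=\max_{k\in\mathbb T_n^*}|X_k|$. In case (i), Lemma 5.2 gives $X_n^*=O(|\mathbb T_n^*|^{1/p})$. In case (ii), iterating (1.1) and using Lemma 5.1 gives $X_n^*=O(n\beta^n|\mathbb T_n^*|^{1/p})$. In both cases, $X_n^*=O(|\mathbb T_n^*|)$.

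Let $\varpi(t)=\max_i\sup_x\mathbb P(x\le\varepsilon_{2+i}\le x+t)$, which tends to $0$ with $t$. Fix an interval of length $t$ and a type $i$. Among the first $m$ observed daughters of that type, count those whose trait falls in the interval. By the Azuma–Hoeffding inequality, this count exceeds $(\varpi(t)+t)m$ with probability at most $e^{-t^2m/2}$.

Apply the Borel–Cantelli lemma to the intervals $[jt/2,jt/2+t]$ with $|j|\le m^2$, and take $m=|\mathbb T_n^*|$. Almost surely, for every rational $t>0$ and all large $n$, no interval of length $t/2$ contains more than $1+2(\varpi(t)+t)|\mathbb T_n^*|$ observed traits.

On $\mathcal B$, this bound is eventually below $N_n^i/2$ if $t$ is small. If $\bar X^i$ is the mean trait of the mothers of observed daughters of type $i$, it follows that

$$s_n^i:=\sum_{k\in\mathbb T_{n-1}}\delta_{2k+i}(X_k-\bar X^i)^2\ge t^2N_n^i/32.$$

Now $\det S^i_{n-1}=N_n^is_n^i$. In case (i), $\operatorname{tr}S^i_{n-1}=O(|\mathbb T_n^*|)$, which proves the claim. In case (ii), the leverages equal $1/N_n^i+(X_k-\bar X^i)^2/s_n^i$. Hence $L_n=O(n^2\beta^{2n}|\mathbb T_n^*|^{2/p-1})=o(n^{-\varkappa})$. $\square$

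### 7.3. Sharpness of the threshold

We work under the assumptions of Theorem 3.5. The variables

$$U_k=(\varepsilon_{2k}-\varepsilon_{2k+1})/\sqrt{2(\sigma^2-\rho)}$$

are i.i.d. and symmetric, with variance $1$ and $\mathbb EU_k^+=\mathfrak m$.

Each observation process below is described by a set $\mathcal D$ of *dividing* cells, which contains $1$ and the mothers of its elements. We put $\delta_{2k}=\delta_{2k+1}=\mathbf 1_{\{k\in\mathcal D\}}$. A dividing cell is of one of two kinds.

- If $k$ is *selective*, both its daughters divide when $U_k>0$, and neither does otherwise.
- If $k$ is *plain*, its dividing daughters are chosen without looking at $\xi_k$.

The kind of $k$ and this choice depend only on $\xi_0$ and on the $\xi_j$ at strict ancestors of $k$. Thus (HO) holds with $c_0=1$. Selective cells reproduce as a critical Galton–Watson process with offspring variance $1$. Set

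$$J_n=|\mathcal D\cap\mathbb T_{n-1}|=(|\mathbb T_n^*|-1)/2,\qquad\widetilde T_n=J_n^{-1/2}\sum_{k\in\mathcal D\cap\mathbb T_{n-1}}U_k.$$

**Lemma 7.1.** *Consider a sequence of such processes. If $J_n\to\infty$ in probability, then $S^0_{n-1}/J_n=S^1_{n-1}/J_n\to\operatorname{diag}(1,\sigma^2)$ in probability. Suppose also that $x_n\to\infty$ is deterministic, and that $J_n/x_n^2$ stays between two positive constants on events $E_n$. Then $\widehat T_n-\widetilde T_n\to0$ in probability on $E_n$.*

**Proof:** Let $\phi(x)=x$ or $\phi(x)=x^2-\sigma^2$. Group the terms of $\sum_{k\in\mathcal D\cap\mathbb T_{n-1},\,k\ne1}\phi(X_k)$ by mother. Plain mothers give two predictably selected sums, with terms $\phi(\varepsilon_{2k})$ and $\phi(\varepsilon_{2k+1})$. Selective mothers give the terms $\mathbf 1_{\{U_k>0\}}(\phi(\varepsilon_{2k})+\phi(\varepsilon_{2k+1}))$, which are centered by exchangeability. Each of these three sums is $o_{\mathbb P}(J_n)$ by Lemma 5.1. This proves the first claim.

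The same lemma gives $\max_{k\in\mathbb T_n^*}|X_k|^p=O_{\mathbb P}(J_n)$, so $L_n\to0$. On $E_n$, (5.1) gives $\mathbf M_n=O_{\mathbb P}(x_n)$, and Lemma 5.3 applies. Finally, with $S=S^0_{n-1}$,

$$T_n=\big((S^{-1})_{11}\big)^{-1/2}\,(1,0)\,S^{-1}\sum_{k\in\mathcal D\cap\mathbb T_{n-1}}(1,X_k)^tU_k=\widetilde T_n+o_{\mathbb P}(1).\qquad\square$$

**Proof of Theorem 3.5(i):** We assemble the tree from stages of very different sizes. The sample will be dominated by a stage that happened to leave no successor, and this event biases its noise.

*First step: one stage.* Let $H$ and $x\geq2$ be powers of two. A stage of scale $x$ starts from one dividing cell and has three parts.

1. Plain cells double until a generation contains $Hx$ dividing cells. These are split into $H$ blocks of $x$ cells.
2. These cells and their dividing descendants are selective for $x$ generations.
3. The dividing cells of the next generation are plain. Each tosses an independent coin with success probability $1/x$. On success, its even daughter starts a new stage. No other daughter divides.

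Call a block or a stage *sterile* if none of its coins succeeds.

In one block, let $Z_0=x,Z_1,\dots,Z_x$ be the generation sizes. Let $I=\sum_{i<x}Z_i$ be the number of selective cells, and $Y$ the sum of their $U_k$. Then $\mathbb EI=\mathbb EY^2=x^2$. By Jensen's inequality, the block is sterile with probability $\mathbb E(1-1/x)^{Z_x}\ge1/4$.

The signs of the $U_k$ over the selective cells add up to $Z_x-x$, and $\mathbb E[U_k|\operatorname{sign}U_k]=2\mathfrak m\operatorname{sign}U_k$. Since $\mathbb EZ_x=x$,

$$\mathbb E[Y\mathbf 1_{\rm sterile}]=2\mathfrak m\,\mathbb E\Big[(Z_x-x)\big((1-\tfrac1x)^{Z_x}-(1-\tfrac1x)^x\big)\Big]\le-2\mathfrak m(1-e^{-1})\,x\,\mathbb P(Z_x=0).$$

The inequality holds because the integrand is nonpositive. By Kolmogorov's estimate [1, Section I.9], the progeny of one cell survives $x$ generations with probability asymptotic to $2/x$. So $\mathbb P(Z_x=0)\to e^{-2}$. There is therefore $c_2>0$ such that, for large $x$,

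$$\mathbb E[Y|\text{sterile}]\le-2c_2x,\qquad\mathbb E[Y^2|\text{sterile}]\le4x^2,\qquad\mathbb E[I|\text{sterile}]\le4x^2.$$

Given that the stage is sterile, its blocks are i.i.d. Let $Y^*$ and $I^*$ be the totals over the blocks. With conditional probability $1-O(H^{-1/2})$,

$$Y^*\le-c_2Hx,\qquad4^{-H}x^2\le I^*\le H^{3/2}x^2.\tag{7.3}$$

The first and last bounds follow from the inequalities of Chebyshev and Markov. The lower bound on $I^*$ follows from the first bound and (5.1), as the conditioning event has probability at least $4^{-H}$.

For fixed $H$, the plain cells of the stage number $O_{\mathbb P}(x)$, and their $U_k$ add up to $O_{\mathbb P}(\sqrt x)$.

*Second step: ordering the stages.* Fix integers $R$ and $Q$. Label the stages by words of length at most $R$ in the alphabet $\{1,\dots,Q\}$. The first stage has the empty label. A new stage receives its parent's label followed by an independent uniform letter. Stages with labels of length $R$ toss no coins. All coins and letters are generated from $\xi_0$.

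Order the words lexicographically, each word preceding its extensions. There are finitely many words, and $N_n=o(n^2)$. We can thus choose powers of two $x_w=x_w(n)$ such that

$$x_\emptyset^2/\max(N_n,1)\to\infty,\qquad x_w/x_{w'}\to\infty\ \text{ for }w'<w,\qquad x_w/n\to0.$$

A stage with label $w$ has scale $x_w$. For large $n$, all dividing cells lie in $\mathbb T_{n-1}$.

The number of successors of a stage that tosses coins has mean $H$ and second factorial moment at most $H^2+H$. In particular, the expected number of stages is bounded in $n$. The stages with label $w$ together contribute $O_{\mathbb P}(x_w^2)$ to $J_n$ and $O_{\mathbb P}(x_w)$ to $\sum U_k$.

Starting from the first stage, move repeatedly to the successor with the largest last letter, provided it is unique. Given its label, each stage visited is independent of the preceding ones. The probability of reaching a sterile stage with a label of length less than $R$ is therefore at least

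$$1-(1-4^{-H})^R-R(H^2+H)/Q.\tag{7.4}$$

Given this event and the label $w$ reached, that stage has the law of a stage of scale $x_w$ conditioned to be sterile. Every other stage has a label smaller than $w$, so its contribution is negligible.

Apply (7.3) and Lemma 7.1 separately for each of the finitely many labels. We obtain $\widehat T_n\le-c_2H^{1/4}/2$ and $|\mathbb T_n^*|\ge N_n$, with probability at least (7.4) minus $O(H^{-1/2})+o(1)$. Choose $H$ large, then $R$, then $Q$. A diagonal argument proves (i). Since $J_n\ge x_\emptyset\to\infty$, Lemma 7.1 also gives the convergence of the design. $\square$

**Proof of Theorem 3.5(ii):** Fix a deterministic subtree with $\min(2^g,A(g+1))$ cells in generation $g$. Its cells divide and are plain. In each sufficiently late generation, choose $A$ further daughters of these cells and call them *founders*. The founders divide, and they and all their dividing descendants are selective. No other cell divides. Then

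$$J_n\ge(1+o(1))An^2/2\quad\text{surely},\qquad\mathbb EJ_n\sim An^2.$$

Hence $\sup_n\mathbb E\widetilde T_n^2<\infty$, and $\widehat T_n-\widetilde T_n\to0$ in probability by Lemma 7.1. It suffices to bound $\mathbb E\widetilde T_n$.

If $k$ is plain, $J_n$ does not depend on $\xi_k$, so $\mathbb E[U_kJ_n^{-1/2}]=0$. If $k$ is selective, write $J_n=J^{(k)}+\mathbf 1_{\{U_k>0\}}Y_k$. Here $Y_k$ is the number of dividing strict descendants that $k$ would have in $\mathbb T_{n-1}$ if $U_k$ were positive. The variables $J^{(k)}$, $Y_k$ and $\iota_k=\mathbf 1_{\{k\text{ is selective}\}}$ are jointly independent of $\xi_k$. Therefore

$$\begin{aligned}\mathbb E[\iota_kU_kJ_n^{-1/2}]&=-\mathfrak m\,\mathbb E\Big[\iota_k\big((J^{(k)})^{-1/2}-(J^{(k)}+Y_k)^{-1/2}\big)\Big]\\&\le-\frac{\mathfrak m}2\,\mathbb E\big[\iota_kY_k(J^{(k)}+Y_k)^{-3/2}\big]=-\mathfrak m\,\mathbb E\big[\iota_k\mathbf 1_{\{U_k>0\}}Y_kJ_n^{-3/2}\big].\end{aligned}$$

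Summing over $k$ gives $\mathbb E\widetilde T_n\le-\mathfrak m\,\mathbb E[P_nJ_n^{-3/2}]$. Here $P_n$ is the sum, over the selective cells of $\mathbb T_{n-1}$, of the distance to their founder.

The families of the founders are independent. Their generation sizes satisfy $\mathbb EZ_i=1$ and $\operatorname{Cov}(Z_i,Z_j)=\min(i,j)$. Thus

$$\mathbb EP_n\sim An^3/6,\qquad\mathbb E[P_nJ_n]\le(\mathbb EJ_n+n^2)\,\mathbb EP_n\le(2A+o(1))\,n^2\,\mathbb EP_n.$$

Jensen's inequality, under the probability with density $P_n/\mathbb EP_n$, yields

$$\mathbb E[P_nJ_n^{-3/2}]\ge\mathbb EP_n\Big(\frac{\mathbb E[P_nJ_n]}{\mathbb EP_n}\Big)^{-3/2}\ge\frac{1+o(1)}{6\cdot2^{3/2}\sqrt A}.$$

Since $6\cdot2^{3/2}<17$, uniform integrability gives (ii). The convergence of the design follows from Lemma 7.1. $\square$

**Remark 7.2.** For bounded noise, this example also shows that the order $h\sqrt\ell$ in Theorem 4.1(ii) is attained. Take $D_k=\mathbf 1_{\{k\in\mathcal D\}}U_k$, $h=n$, $\ell=3/(An^2)$, and the admissible function $F(x,V)=x/\sqrt V$.

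## Appendix A. Perturbation of the normalizing matrices

The two estimates below do not depend on condition numbers. This is what makes Theorem 3.2 uniform in $\theta$.

**Lemma A.1.** *Let $U,U'$ be positive definite $r\times r$ matrices with $(1-\mu)U\le U'\le(1+\mu)U$ and $\mu\le1/2$. Then $\|U'^{-1/2}U^{1/2}-I\|\le\sqrt{2r}\,\mu$.*

**Proof:** Put $P=U^{1/2}$, $Q=U'^{1/2}$ and $Y=Q^{-1}P-I$. One checks that

$$Y+QYP^{-1}=Q^{-1}(U-U')P^{-1}.$$

Take the Hilbert–Schmidt inner product with $Y$. Since $\operatorname{tr}(Y^tQYP^{-1})\ge0$,

$$\|Y\|_{HS}\le\|Q^{-1}P\|\,\|P^{-1}(U-U')P^{-1}\|_{HS}\le\sqrt{2r}\,\mu.\qquad\square$$

**Lemma A.2.** *Let $V,V'$ be invertible elements of the cone (7.1), with $(1-\mu)V\le V'\le V$ and $\mu\le1/2$. Then $\|(\Theta(V')-\Theta(V))V^{1/2}\|\le C\mu$, where $C$ depends only on $\lambda_+/\lambda_-$.*

**Proof:** Both $\Theta(V)V^{1/2}$ and $\Theta(V')V^{1/2}$ have norm at most $\sqrt2$. We may therefore assume that $\mu$ is small.

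Write $\Sigma=\Sigma(V)$ and $\Sigma'=\Sigma(V')$, so that $(1-\mu)\Sigma\le\Sigma'\le\Sigma$. By (7.1),

$$H:=(V^{-1/2}\Sigma^{1/2})(\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2})(\Sigma^{-1/2}V^{1/2})=I+O(\mu).$$

Let $U=K\Sigma^{-1}V\Sigma^{-1}K^t$, and define $U'$ likewise. The matrix $\Pi=\Theta(V)V^{1/2}$ has orthonormal rows, and $K\Sigma'^{-1}V^{1/2}=U^{1/2}\Pi H$. Hence

$$U^{-1/2}U'U^{-1/2}=\Pi H(V^{-1/2}V'V^{-1/2})H^t\Pi^t=I+O(\mu).$$

By Lemma A.1, $\Theta(V')V^{1/2}=U'^{-1/2}U^{1/2}\Pi H=\Pi+O(\mu)$. $\square$
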